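# A Short Convergence Proof for the Multivalued and Continuous Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Georgiou's convergence theorem for the complex multivalued perceptron is given a proof of a few lines, with no trigonometry, no Cauchy–Schwarz inequality and no margin estimate. There is a solution that remains a solution when any possible correction is subtracted from it, and every correction moves the weights closer to this solution. With one change the proof covers the continuous perceptron, and shows that its squared errors have a finite sum even at zero tolerance.

## 1 Georgiou's Perceptrons

Rosenblatt's theorem [Ros62] guarantees that error correction finds a separating hyperplane whenever there is one. Georgiou [Geo93] carried this guarantee over to neurons with complex weights and inputs. His Multivalued Perceptron has the $q$-th roots of unity as outputs, and his Continuous Perceptron has the whole unit circle. He establishes two trigonometric lemmas for each model. Then, in the manner of Novikoff [Nov62], he compares a lower and an upper bound on the length of the weight vector.

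The shortest proof we know how to assemble from the literature treats the neuron as a multiclass linear machine [DH73, Col02] and applies Ridgway's argument [Rid62, BL70], recently revisited in [BT26]. That argument follows the distance to a scaled solution, and balances a lower bound on the margin against an upper bound on the step length.

We follow the same distance, but need neither bound. The proof is self-contained and allows any $q\ge2$, initial weights, positive learning rate and order of presentation. Section 5 compares it with Ridgway's and credits the ideas it borrows.

## 2 Patterns, weights and corrections

As in [Geo93], there are finitely many patterns $\mathbf X_j\in\mathbb C^{n+1}$, each with last component $1$. We regard $\mathbb C^{n+1}$ as a real Euclidean space, with

$$\langle\mathbf V,\mathbf U\rangle=\mathrm{Re}(\mathbf V^T\overline{\mathbf U}),\qquad \|\mathbf V\|^2=\langle\mathbf V,\mathbf V\rangle .$$

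The set $S$ of outputs is either the set of $q$-th roots of unity or the unit circle. Pattern $\mathbf X_j$ has a desired output $d_j\in S$. A weight vector $\mathbf W$ gives a pattern $\mathbf X$ the *net input* $h=\mathbf W^T\mathbf X$, and the *output* $s$ is a point of $S$ nearest to $h$. Ties are settled by any fixed rule, which may depend on the pattern. We call $\mathbf W$ a *solution* if, for every $j$, the only point of $S$ nearest to $\mathbf W^T\mathbf X_j$ is $d_j$.

Learning begins at an arbitrary $\mathbf W(1)$, and each pattern is presented infinitely often. Suppose that the pattern at step $k$ is $\mathbf X$, with desired output $d$ and actual output $s$. The error is $\varepsilon_k=d-s$, and the weights become

$$\mathbf W(k+1)=\mathbf W(k)+\mathbf U,\qquad \mathbf U=\alpha\,\varepsilon_k\overline{\mathbf X},\tag{1}$$

where $\alpha>0$ is fixed. A nonzero $\mathbf U$ is called a *correction*.

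## 3 The Multivalued Perceptron

Let $S$ consist of the $q$-th roots of unity, $q\ge2$. A root $d$ is the only one nearest to $h$ exactly when $h\neq0$ and $|\arg(h/d)|<\pi/q$. Thus a solution is a vector that classifies every pattern correctly in the sense of [Geo93, equation (2)].

**Theorem 1** *If a solution exists, the Multivalued Perceptron makes only finitely many corrections, and its final weight vector gives every pattern its desired output.*

All that we need from the complex plane is one identity.

**Lemma 1** *Let $|d|=|s|=1$ and $\mathbf U=\alpha(d-s)\overline{\mathbf X}$. For any weight vector $\mathbf V$, with net input $h=\mathbf V^T\mathbf X$,*

$$2\langle\mathbf V,\mathbf U\rangle=\alpha\left(|h-s|^2-|h-d|^2\right).\tag{2}$$

**Proof:** Both sides equal $2\alpha\,\mathrm{Re}(h\overline d-h\overline s)$. ∎

**Proof of Theorem 1:** Let $\mathbf W^*$ be a solution. The solutions form an open set, closed under positive scaling, and only finitely many corrections $\mathbf U$ are possible. So if $\mathbf C=\lambda\mathbf W^*$ with $\lambda$ large, then $\mathbf C-\mathbf U=\lambda(\mathbf W^*-\mathbf U/\lambda)$ is a solution for every $\mathbf U$.

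Consider a correction $\mathbf U=\alpha(d-s)\overline{\mathbf X}$ that takes $\mathbf W$ to $\mathbf W'=\mathbf W+\mathbf U$. On $\mathbf X$, the vector $\mathbf W$ outputs $s$ and the vector $\mathbf C-\mathbf U$ outputs $d$. By Lemma 1,

$$\langle\mathbf W,\mathbf U\rangle\le0\le\langle\mathbf C-\mathbf U,\mathbf U\rangle.\tag{3}$$

Hence $\langle\mathbf C-\mathbf W',\mathbf U\rangle\ge0$, and squaring $\mathbf C-\mathbf W=(\mathbf C-\mathbf W')+\mathbf U$ gives

$$\|\mathbf C-\mathbf W\|^2\ge\|\mathbf C-\mathbf W'\|^2+\|\mathbf U\|^2.\tag{4}$$

Since $\|\mathbf U\|^2$ takes finitely many values, all positive, the squared distance to $\mathbf C$ can fall in this way only finitely often. After the last correction every pattern is presented again and causes no change, so it receives its desired output. ∎

If ties are always settled against the desired output, the final vector is itself a solution. Taking $q=2$ and real vectors then gives the classical case.

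**Corollary 1** *Rosenblatt's perceptron strictly separates two finite, strictly linearly separable classes after finitely many corrections.*

Nothing is lost by excluding ties from the hypothesis when boundaries are handled in the usual way, with each sector containing its clockwise edge and $h=0$ given a fixed output $s_0$. Suppose a vector classifies all patterns correctly under this convention. Multiplying it by $e^{it}$, with $t>0$ small, puts every nonzero net input strictly inside its sector. Adding a sufficiently small positive multiple of $s_0$ to the last weight then produces a solution. For counterclockwise edges take $t<0$.

## 4 The Continuous Perceptron

Now let $S$ be the unit circle, so that the output is $h/|h|$ for $h\ne0$. Given a tolerance $\tau\ge0$, the error in (1) is replaced by

$$\varepsilon_k=\begin{cases}0&\text{if }|d-s|<\tau,\\ d-s&\text{otherwise.}\end{cases}$$

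A solution $\mathbf W^*$ is a vector that represents the desired function, that is, $\mathbf W^{*T}\mathbf X_j=\rho_jd_j$ with every $\rho_j>0$.

**Theorem 2** *If a solution exists, there is a constant $B$, independent of $\tau$ and of the order of presentation, such that*

$$\sum_k|\varepsilon_k|^2\le B.\tag{5}$$

*For $\tau>0$ there are therefore at most $B/\tau^2$ corrections, after which every output is within $\tau$ of the desired one.*

Only the choice of $\mathbf C$ has to be changed.

**Lemma 2** *Let $\mathbf C=\lambda\mathbf W^*$, where $\lambda=\max_j 2\alpha\|\mathbf X_j\|^2/\rho_j$. Then $\langle\mathbf C-\mathbf U,\mathbf U\rangle\ge0$ for every correction $\mathbf U$.*

**Proof:** Write $\mathbf U=\alpha(d_j-s)\overline{\mathbf X}_j$. The vector $\mathbf W^*/\rho_j$ has net input $d_j$ on $\mathbf X_j$, so Lemma 1 gives

$$\langle\mathbf C,\mathbf U\rangle=\tfrac12\lambda\rho_j\alpha|d_j-s|^2\ge\alpha^2\|\mathbf X_j\|^2|d_j-s|^2=\|\mathbf U\|^2.\qquad∎$$

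**Proof of Theorem 2:** The left inequality of (3) holds as before, and the right one is Lemma 2. Thus (4) holds at each correction. The last component of a pattern is $1$, so $\|\mathbf U\|\ge\alpha|\varepsilon_k|$. Summing (4) gives (5) with $B=\|\mathbf C-\mathbf W(1)\|^2/\alpha^2$. For $\tau>0$, each correction contributes at least $\tau^2$ to the sum, and every pattern is presented again after the last one. ∎

Exact representation is also the hypothesis used in [Geo93], in the abstract and in the proof of Lemma 3 there. It cannot be relaxed to representation within $\tau$, as the following example shows.

Given $0<\tau\le2$, choose $\theta\in(0,\pi/2]$ with $2\sin\theta=\tau$, and put $a=e^{i\theta}$ and $b=e^{-i\theta}$. Give the patterns $(\pm1,1)$ the desired output $a$, and the patterns $(\pm i,1)$ the desired output $b$. The weight vector $(0,1)$ misses each by $2\sin(\theta/2)<\tau$.

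Now take $\alpha=1/2$ and start at $(0,b)$. The patterns in each pair are orthogonal, so correcting one leaves the net input of the other unchanged. Since $|a-b|=\tau$, the first pair causes two corrections, which lead to $(0,a)$. The second pair leads back to $(0,b)$, and learning cycles forever.

## 5 Discussion and Conclusion

Relative to [Geo93], identity (2) takes the place of the trigonometric calculations and the preliminary rotation of the patterns. Inequality (4) takes the place of the two growth estimates, the Cauchy–Schwarz inequality and the comparison of growth rates.

The closer comparison is with the proof mentioned in Section 1. It also needs (2), which reduces the problem to the linear inequalities $\langle\mathbf V,\mathbf U\rangle>0$ in the manner of Kesler's construction [DH73]. Following Ridgway [BL70, BT26], it then introduces

$$\mu=\inf_{\mathbf U}\langle\mathbf W^*,\mathbf U\rangle,\qquad L=\sup_{\mathbf U}\|\mathbf U\|,$$

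checks that $\mu>0$, sets $\mathbf C=(L^2/\mu)\mathbf W^*$, and estimates three terms:

$$\|\mathbf C-\mathbf W'\|^2-\|\mathbf C-\mathbf W\|^2=2\langle\mathbf W,\mathbf U\rangle-2\langle\mathbf C,\mathbf U\rangle+\|\mathbf U\|^2\le0-2L^2+L^2 .$$

There $\|\mathbf U\|^2$ is a loss that the margin must outweigh. In (4) it is the gain, and the only fact to check is a sign: the triangle $\mathbf W\mathbf W'\mathbf C$ has no acute angle at $\mathbf W'$.

Ridgway's proof is already short, so the saving in length is modest. What disappears is the two uniform estimates and the balancing of one against the other, and the Continuous Perceptron shows that this is more than a change of notation. For that model $\mu$ is of order $\tau^2$. The argument just displayed, like the one in [Geo93] with its worst-case constants, then bounds the number of corrections by order $\tau^{-4}$ and gives nothing at $\tau=0$. Inequality (4) holds with a single $\mathbf C$ for all tolerances. It gives order $\tau^{-2}$, and at $\tau=0$ it shows that the errors tend to zero.

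The ingredients have earlier sources. Decreasing distance to a feasible point goes back at least to the relaxation method [Agm54, MS54]. The use of a solution deep inside the solution cone is Ridgway's, and also appears in [Nil65, DH73]. Testing a step against a feasible point displaced along that step is a device from the theory of finitely convergent projection methods [BWWX15]. Bounds of the type (5) are known for the LMS rule [CLW96] and for monotone Lipschitz activations [KS09]. The contribution here is to displace the solution by the perceptron's own correction, so that both of Georgiou's theorems follow from the two signs in (3).
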